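# LEARNING AND SYMMETRY IN THE LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which first order sentences can be learned in the limit by a Bayesian whose prior is exchangeable, Markov, or stationary. We work in the paradigm of Osherson and Weinstein, with finitely many relation and constant symbols and a background theory whose models are infinite. Convergence to the truth is required on every enumeration, repetitions allowed, of every countable model. Exchangeable priors learn exactly the sentences that are equivalent to both $\exists\bar x\forall\bar y\,\theta$ and $\forall\bar y\exists\bar x\,\theta$ for a single quantifier-free $\theta$. Mixtures of Markov chains of a fixed order learn exactly the sentences for which this holds with one parameter. Stationary priors learn all $\Delta_2$-sentences. The three classes differ in general, and each is learned by a single prior, not necessarily computable, that depends only on the theory.

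## §1. Introduction.

Inductive logic in the tradition of Carnap [6] proceeds by conditioning a prior probability on the data, and requires the prior to be symmetric: the order of the observations should not matter. Putnam [18] objected that Carnap's methods fail on problems that other methods solve in the limit, and this objection was one of the starting points of formal learning theory. Below we determine the cost of several standard symmetry requirements when the task is to learn the truth value of a first order sentence. We first review what is known.

Symmetric probabilities on first order languages were studied by Gaifman [10]. Posterior probabilities converge to the truth almost surely, cf. Gaifman and Snir [11], but learning theory asks for convergence on every data sequence. Juhl [13] showed that a solvable inductive problem can be solved in this stronger sense by a suitably chosen prior, on which no symmetry is imposed; see also Kelly [14]. For computable agents, Bayesian updating is a real restriction [15, 13]. In Gold's model of language learning, learners that ignore the order of the data go back to Wexler and Culicover [23], and invariance under rearranging the data costs nothing, cf. Fulk [9]. Recent work on learning algebraic structures [3, 2] characterizes various success criteria by infinitary formulas. We know of no earlier characterization of the first order sentences that can be learned under symmetry requirements.

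Our starting point is the analogy between learning and computability drawn by Terwijn [22]. On the side of computability there is the following result.

LEMMA 1.1. (Shoenfield [20]) *A set $A\subseteq\omega$ is $\Delta_2$ if and only if $A(n)=\lim_s f(n,s)$ for some computable $f$.*

The function $f$ yields $\Sigma_2$ and $\Pi_2$ definitions of $A$ that differ only in the order of the quantifiers:
$$n\in A\iff\exists s\forall t\; f(n,\max(s,t))=1\iff\forall t\exists s\; f(n,\max(s,t))=1.$$
Terwijn points out a difference between the two theories here. The approximation $f$ can be expressed in the language, whereas a learner in general cannot. We will see that this difference is exactly the cost of Carnap's requirement.

We use the paradigm of Osherson and Weinstein [17]. Except in Proposition 3.5, $\mathcal L$ is a language with identity and finitely many relation and constant symbols, and $T$ is a consistent $\mathcal L$-theory with only infinite models. Its class of countable models is $\mathrm{mod}(T)$.

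For a sequence $\bar a=a_0\dots a_{n-1}$ in $M$, the *diagram* $[M,\bar a]$ is the conjunction of the atomic and negated atomic formulas in $v_0,\dots,v_{n-1}$ that $\bar a$ satisfies. The finite substructure generated by $\bar a$ is $\langle\bar a\rangle$. We write SEQ for the set of diagrams of nonempty sequences in models of $T$, and $\sqsubseteq$ for the initial segment relation. There are finitely many diagrams of each length.

A surjection $d:\omega\to M$, which may have repetitions, determines an *environment* $e=[M,d]$ for $M$, with initial segments $e{\restriction}n=[M,d{\restriction}n]$. A *learner* is a function $\Phi:\mathrm{SEQ}\to\{0,1\}$. It *learns* a sentence $\varphi$ if $\Phi(e{\restriction}n)$ converges to the truth value of $\varphi$ in $M$, for every $M\in\mathrm{mod}(T)$ and every environment $e$ for $M$.

THEOREM 1.2. (Osherson, Stob, and Weinstein [16]) *A sentence is learnable if and only if it is $\Delta_2$ over $T$, that is, both it and its negation are equivalent over $T$ to $\Sigma_2$-sentences.*

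A *prior* is a Borel probability measure $P$ on the set of environments for models of $T$. Every formula $\chi(v_0,\dots,v_{n-1})$ defines a Borel set of environments, whose measure we write as $P(\chi)$. We say that $P$ *learns* $\varphi$ if $P(\sigma)>0$ for all $\sigma\in\mathrm{SEQ}$, and $P(\varphi\mid e{\restriction}n)$ converges to the truth value of $\varphi$ in $M$ for every environment $e$ for every $M\in\mathrm{mod}(T)$. We call $P$

- *exchangeable* if for every $\chi$ the value $P(\chi)$ is unchanged by permuting the variables,
- *reversible* if always $P(\chi(v_0,\dots,v_{n-1}))=P(\chi(v_{n-1},\dots,v_0))$,
- *stationary* if always $P(\chi(v_0,\dots,v_{n-1}))=P(\chi(v_1,\dots,v_n))$,
- *Markov of order $k$* if it is a mixture of priors, each of which enumerates a single model by a time-homogeneous Markov chain of order $k$ with an arbitrary initial distribution (cf. Diaconis and Freedman [8]).

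Call $\varphi$ *symmetric* over $T$ if there is a quantifier-free formula $\theta(\bar x,\bar y)$ such that
$$T\models\varphi\leftrightarrow\exists\bar x\forall\bar y\,\theta\qquad\text{and}\qquad T\models\varphi\leftrightarrow\forall\bar y\exists\bar x\,\theta .$$
This is the first order form of the symmetric alternation of Canetti [5] and Russell and Sundaram [19]. Call $\varphi$ *symmetric with a parameter* if it is symmetric over $T$ in the language $\mathcal L\cup\{c\}$, where $c$ is a new constant about which $T$ says nothing. Our main result is the following.

THEOREM 1.3. *Let $\mathcal L$ and $T$ be as above. In each row of the table, a sentence is learned by some prior of the given kind if and only if it belongs to the given class. Moreover, a single prior of that kind learns every sentence in the class.*

| **Prior** | **Sentences learned** |
|---|---|
| exchangeable | symmetric over $T$ |
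| reversible | symmetric over $T$ |
| Markov of any fixed order $k\ge1$ | symmetric with a parameter |
| stationary | $\Delta_2$ over $T$ |

In section 2 we prove a limit lemma for the symmetric sentences and show that the three classes in the table differ. In section 3 we construct the exchangeable prior and deduce the first three rows. In section 4 we construct the stationary prior.

## §2. A symmetric limit lemma.

We begin with three ways in which a learner may disregard the order of its data.

DEFINITION 2.1. A learner $\Phi$ is

- *reversible* if $\Phi([M,\bar a])$ does not change when $\bar a$ is reversed,
- *set-driven* if $\Phi([M,\bar a])$ depends only on the isomorphism type of $\langle\bar a\rangle$,
- *definable* if there is a sentence $\psi$ such that $\Phi([M,\bar a])=1$ exactly when $\langle\bar a\rangle\models\psi$.

We need the locking sequences of Blum and Blum [4].

LEMMA 2.2. *Let $F$ be a function on* SEQ *that is eventually equal to $u$ on every environment for $M$. Then every finite sequence in $M$ has an extension $\bar a$, called a locking sequence, such that $F([M,\bar a\bar b])=u$ for all finite sequences $\bar b$.*

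PROOF. Suppose some sequence has no such extension. Starting from it, alternately extend to a sequence on which $F$ differs from $u$ and append the next element of $M$. This gives an environment for $M$ on which $F$ differs from $u$ infinitely often. ⊣

For quantifier-free $\theta(\bar x,\bar y)$, let $\theta^+$ be $\exists\bar x\forall\bar y\,\theta$ and let $\theta^-$ be $\exists\bar y\forall\bar x\,\neg\theta$. These two sentences have no common model. The next lemma says that symmetry can be tested on two models at a time. Like the proof of Theorem 1.2, it uses compactness twice.

LEMMA 2.3. *Suppose that for all $M,N\in\mathrm{mod}(T)$ with $M\models\varphi$ and $N\models\neg\varphi$ there is a quantifier-free $\theta_{M,N}$ such that $M\models\theta_{M,N}^+$ and $N\models\theta_{M,N}^-$. Then $\varphi$ is symmetric over $T$.*

PROOF. We may assume that both $\varphi$ and $\neg\varphi$ are consistent with $T$. If $\theta_1$ and $\theta_2$ have disjoint variables, the following implications are valid:
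$$\theta_1^+\wedge\theta_2^+\to(\theta_1\wedge\theta_2)^+,\qquad \theta_1^-\vee\theta_2^-\to(\theta_1\wedge\theta_2)^-,$$
$$\theta_1^+\vee\theta_2^+\to(\theta_1\vee\theta_2)^+,\qquad \theta_1^-\wedge\theta_2^-\to(\theta_1\vee\theta_2)^-.$$

Fix $M\models\varphi$. Every countable model of $T\cup\{\neg\varphi\}$ satisfies one of the sentences $\theta^-_{M,N}$. By compactness and Löwenheim-Skolem, finitely many of them suffice. Rename variables apart and let $\theta_M$ be the conjunction of the corresponding formulas $\theta_{M,N}$. Then $M\models\theta_M^+$ and $T\models\neg\varphi\to\theta_M^-$.

In the same way, $T\cup\{\varphi\}$ implies a finite disjunction of sentences $\theta_M^+$. Rename variables apart again and let $\theta$ be the disjunction of these $\theta_M$. Then $T$ proves $\varphi\to\theta^+$ and $\neg\varphi\to\theta^-$. Since $\theta^+$ and $\theta^-$ are incompatible, $\varphi$ is equivalent over $T$ to both $\theta^+$ and $\neg\theta^-$. ⊣

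THEOREM 2.4. *For any sentence $\varphi$ the following are equivalent:*

(i) *$\varphi$ is learned by a reversible learner,*

(ii) *$\varphi$ is learned by a set-driven learner,*

(iii) *$\varphi$ is learned by a definable learner,*

(iv) *$\varphi$ is symmetric over $T$,*

(v) *$\varphi$ and $\neg\varphi$ are equivalent over $T$ to $\Sigma_2$-sentences $\alpha$ and $\beta$ such that $\alpha\wedge\beta$ is false in every structure, finite or infinite.*

PROOF. (iii)⇒(ii)⇒(i) is clear. For (iv)⇒(v) take $\theta^+$ and $\theta^-$.

(v)⇒(iii) Use the learner defined by $\alpha$. If $M\models\varphi$, every substructure containing a witness for $\alpha$ satisfies $\alpha$. If $M\models\neg\varphi$, every substructure containing a witness for $\beta$ satisfies $\beta$, and hence does not satisfy $\alpha$.

(i)⇒(iv) Let $\Phi$ be a reversible learner for $\varphi$. Let $M\models\varphi$ and $N\models\neg\varphi$ have locking sequences $\bar a$ and $\bar b$. Take variables $\bar x,\bar y$ of the same lengths as $\bar a,\bar b$, and write $\bar y^*$ for the reverse of $\bar y$. Let $\theta(\bar x,\bar y)$ say that $\Phi$ has value 1 on the diagram of $\bar x\bar y^*$. This is a finite disjunction of diagrams. By the choice of $\bar a$ we have $M\models\forall\bar y\,\theta(\bar a,\bar y)$. For every $\bar z$ in $N$,
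$$\Phi([N,\bar z\bar b^*])=\Phi([N,\bar b\bar z^*])=0,$$
so $N\models\forall\bar x\,\neg\theta(\bar x,\bar b)$. Now apply Lemma 2.3. ⊣

It follows that there is a computable universal set-driven learner, given $T$ as an oracle. On a substructure of size $m$ it searches for $m$ steps for a formula $\theta$ and proofs of the two equivalences. It evaluates $\theta^+$ on the substructure for the first $\theta$ found, and outputs 0 if none is found.

Lemma 2.2 and (ii) also give a simple test. If $M\models\varphi$ and $N\models\neg\varphi$ are in $\mathrm{mod}(T)$, and any two finite subsets of $M$ and $N$ are contained in isomorphic finite substructures, then $\varphi$ is not symmetric.

EXAMPLE 2.5. Let $T$ be the theory of infinite linear orders with a least element and a unary predicate $U$. Let $\varphi$ say that the least element is in $U$. Then $\varphi$ is symmetric by (v), as we see by including the axioms of linear order in $\alpha$ and $\beta$. It is not equivalent to a Boolean combination of $\Sigma_1$-sentences, since $\omega$ with the even numbers and $\omega$ with the odd numbers have the same finite substructures up to isomorphism.

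EXAMPLE 2.6. Let $T$ describe an equivalence relation with infinitely many classes, each carrying its own linear order with a least element. Let $T$ also say that either all or none of these least elements are in $U$, and let $\varphi$ say that all of them are. Applying the previous example to the class of $c$ shows that $\varphi$ is symmetric with a parameter.

However, $\varphi$ is not symmetric. Take $M\models\varphi$ and $N\models\neg\varphi$ in which every class is infinite and densely ordered, with $U$ dense and codense. Given finite subsets of $M$ and $N$, add to each a copy of the other, placed in unused classes. The resulting substructures are isomorphic.

EXAMPLE 2.7. Let $T$ be the theory of linear orders that have a least or a greatest element but not both. Let $\varphi$ say that there is a least element. Then $\varphi$ is $\Delta_2$ over $T$. It is not symmetric with a parameter, by the test applied to $\mathbb Q\cap[0,1)$ and $\mathbb Q\cap(0,1]$ with $c=1/2$.

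For large families of theories the symmetric sentences are easy to describe.

PROPOSITION 2.8. (i) *If $T$ is axiomatized by $\Sigma_2$-sentences, or by $\Pi_2$-sentences, then every learnable sentence is symmetric.*

(ii) *If no quantifier-free formula has the order property in a model of $T$, in particular if $T$ is stable, then a sentence is symmetric if and only if it is equivalent over $T$ to a Boolean combination of $\Sigma_1$-sentences.*

PROOF. Suppose $T$ has $\Sigma_2$ axioms, and let $\alpha,\beta$ be $\Sigma_2$ forms of $\varphi,\neg\varphi$. Some finite conjunction $\gamma$ of axioms refutes $\alpha\wedge\beta$. Then $\gamma\wedge\alpha$ and $\gamma\wedge\beta$ satisfy (v) of Theorem 2.4.

A Boolean combination of $\Sigma_1$-sentences is learned by the learner it defines, so it is symmetric. Suppose $\varphi$ is not equivalent to such a combination. By compactness there are $M\models\varphi$ and $N\models\neg\varphi$ in $\mathrm{mod}(T)$ that satisfy the same $\Sigma_1$-sentences. The method of diagrams gives an alternating chain (cf. [7, §3.1])
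$$M_0\subseteq N_0\subseteq M_1\subseteq N_1\subseteq\cdots,\qquad M_i\equiv M,\quad N_i\equiv N.$$

If $T$ has $\Pi_2$ axioms and $\varphi$ is learnable, the union of the chain is a model of $T$ satisfying the $\Pi_2$ forms of both $\varphi$ and $\neg\varphi$. This contradiction completes (i).

If $\varphi$ is symmetric via $\theta$, choose witnesses $\bar a_i$ for $\theta^+$ in $M_i$ and $\bar b_i$ for $\theta^-$ in $N_i$. Then $\theta(\bar a_i,\bar b_j)$ holds exactly when $j<i$. By compactness $\theta$ has the order property in a model of $T$. This proves (ii). ⊣

## §3. A first universal prior.

We now show that one exchangeable prior learns everything that the learners of section 2 can learn. The prior will pick a model and sample from it independently. The actual environment need not resemble such a sample, since it may mention a crucial element only once and others arbitrarily often. So we need an estimate that does not depend on the frequencies in the data.

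THEOREM 3.1. *There is an exchangeable prior $P$, positive on* SEQ, *with the following property. For every symmetric $\varphi$ and every $M\in\mathrm{mod}(T)$ there is a finite $A\subseteq M$ such that, if $A\subseteq\langle\bar a\rangle$ and $\bar a$ has $m$ distinct entries, then $P(\varphi\mid[M,\bar a])$ is within $2/m$ of the truth value of $\varphi$ in $M$. The prior is a countable mixture of priors that sample a single model independently from a fixed distribution.*

List the symmetric sentences as $\varphi_1,\varphi_2,\dots$, and choose $\alpha_j,\beta_j$ for $\varphi_j$ as in Theorem 2.4(v). We may assume that both have $k_j$ existential quantifiers. Put $K_j=\sum_{i\le j}(k_i+1)$, with $K_0=0$.

Say that $\bar a$ *settles* $\varphi_j$ in $M$ if $\langle\bar a\rangle$ contains a tuple that witnesses $\alpha_j$ or $\beta_j$ in $M$. In that case $M\models\varphi_j$ if and only if $\langle\bar a\rangle\models\alpha_j$. Hence:

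(1) If $[M,\bar a]=[N,\bar b]$ and both sequences settle $\varphi_j$, then $M$ and $N$ agree on $\varphi_j$.

We first extend each diagram to an environment none of whose later initial segments is misleading.

LEMMA 3.2. *Every $\tau\in\mathrm{SEQ}$ extends to an environment $[M_\tau,d_\tau]$ for a model of $T$ with the following property. Suppose that $n\ge|\tau|$, $n\ge2K_j$, and $[M_\tau,d_\tau{\restriction}n]=[M,\bar b]$, where $\bar b$ settles $\varphi_1,\dots,\varphi_j$ in $M\in\mathrm{mod}(T)$. Then $M_\tau$ and $M$ agree on $\varphi_1,\dots,\varphi_j$.*

PROOF. For $\sigma\in\mathrm{SEQ}$, let $r(\sigma)$ be the largest $j\ge0$ such that $2K_j\le|\sigma|$ and $\sigma$ is realized, in some model of $T$, by a sequence that settles $\varphi_1,\dots,\varphi_j$. For $n\ge|\tau|$ we construct environments $[M_n,d_n]$ such that the diagrams $\sigma_n=[M_n,d_n{\restriction}n]$ form a chain starting at $\tau$, and

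(a) $d_n{\restriction}n$ settles $\varphi_1,\dots,\varphi_{r(\sigma_n)}$ in $M_n$,

(b) for every $j$, $d_n{\restriction}\max(n,|\tau|+K_j)$ settles $\varphi_j$ in $M_n$.

Call the $k_j+1$ positions starting at $|\tau|+K_{j-1}$ the $j$-th *slot*. For $n=|\tau|$, choose a realization of $\tau$ as in (a). Fill the $j$-th slot with a witness for $\alpha_j$ or $\beta_j$ and one spare element, and use the spare elements to make the map onto.

Given $[M_n,d_n]$, put $\sigma_{n+1}=[M_n,d_n{\restriction}(n+1)]$ and $r=r(\sigma_{n+1})$. By (a), $r\ge r(\sigma_n)$. If $d_n{\restriction}(n+1)$ settles $\varphi_1,\dots,\varphi_r$, we change nothing. Otherwise (b) gives
$$n+1<|\tau|+K_r. \tag{2}$$
In this case choose a new model $M_{n+1}$ and a realization of $\sigma_{n+1}$ that settles $\varphi_1,\dots,\varphi_r$. By (2) the slots with $j>r$ are still empty. Fill them as before, and fill the remaining positions arbitrarily.

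In both cases (a) and (b) are preserved, and by (1) the models $M_n$ and $M_{n+1}$ agree on $\varphi_1,\dots,\varphi_{r(\sigma_n)}$.

Since $2K_r\le n+1$, inequality (2) implies $n+1<2|\tau|$. So the pair $(M_n,d_n)$ is constant from stage $2|\tau|$ on, and we let $(M_\tau,d_\tau)$ be its final value. As $r(\sigma_n)$ is nondecreasing, $M_\tau$ agrees with each $M_n$ on $\varphi_1,\dots,\varphi_{r(\sigma_n)}$. Under the hypothesis of the lemma we have $j\le r(\sigma_n)$, and $M_n$ agrees with $M$ on $\varphi_1,\dots,\varphi_j$ by (1). ⊣

PROOF OF THEOREM 3.1. Choose positive reals $w_1,w_2,\dots$, and then $p_0,p_1,\dots$, such that $\sum_{\tau\in\mathrm{SEQ}}w_{|\tau|}=\sum_ip_i=1$ and for all $l\ge1$
$$\sum_{|\tau|>l}w_{|\tau|}\le\frac{w_l}{l\cdot l!},\qquad\frac{p_l}{p_{l-1}}\le\frac{w_l}{l\cdot l!\,2^l}. \tag{3}$$
To do so, let each sequence decrease fast enough and then normalize it. Note that $p_l\le p_{l-1}/2$, so $\sum_{i\ge s}p_i\le2p_s$ for all $s$.

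The prior $P$ picks $\tau$ with probability $w_{|\tau|}$, draws indices $I_0,I_1,\dots$ independently according to $p$, and enumerates $M_\tau$ as $d_\tau(I_0),d_\tau(I_1),\dots$. Almost surely this is onto. Clearly $P$ is exchangeable and positive on SEQ.

Fix $\varphi_j$ and $M$. Let $A$ be so large that $A\subseteq\langle\bar a\rangle$ implies that $\bar a$ settles $\varphi_1,\dots,\varphi_j$ and has at least $2K_j$ distinct entries. Fix such an $\bar a$, of length $n$ and with $m$ distinct entries.

We condition on $[M,\bar a]$, and also on the partition $\pi$ of $\{0,\dots,n-1\}$ that records which of $I_0,\dots,I_{n-1}$ are equal. Consider any $\pi$ for which this condition has positive probability. Then $\bar a$ is constant on the blocks of $\pi$, so $\pi$ has $l\ge m$ blocks. Number the blocks so that their sizes satisfy $n_0\ge\dots\ge n_{l-1}$, and let $\bar b$ list the values of $\bar a$ on them. Since $\langle\bar b\rangle=\langle\bar a\rangle$, the sequence $\bar b$ settles $\varphi_1,\dots,\varphi_j$.

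An *explanation* is a pair $(\tau,\iota)$, where $\iota:\{0,\dots,l-1\}\to\omega$ is injective and $[M_\tau,d_\tau\circ\iota]=[M,\bar b]$. Its weight is $w_{|\tau|}p^\iota$, where
$$p^\iota=\prod_{s<l}p_{\iota(s)}^{\,n_s}.$$
The conditional probabilities of the explanations are proportional to their weights. The pair $([M,\bar b],\mathrm{id})$ is an explanation, so the total weight is at least $W=w_l\,p^{\mathrm{id}}$.

If $\iota$ has range $i_0<\dots<i_{l-1}$, then by the rearrangement inequality, and because $i_s\ge s$ and $n_s\ge1$,
$$p^\iota\le\prod_{s<l}p_{i_s}^{\,n_s}\le p^{\mathrm{id}}\prod_{s<l}\frac{p_{i_s}}{p_s}. \tag{4}$$
We distinguish three kinds of explanations.

First, suppose $\iota$ is not a permutation of $\{0,\dots,l-1\}$, so that $i_{l-1}\ge l$. Sum (4) over the possible ranges and the $l!$ maps with each range. This bounds the total weight of these explanations by $l!\,2^l(p_l/p_{l-1})\,p^{\mathrm{id}}$, which is at most $W/l$ by (3).

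Second, suppose $\iota$ is a permutation and $|\tau|>l$. By (4) and (3), these explanations have total weight at most $l!\,p^{\mathrm{id}}\sum_{|\tau|>l}w_{|\tau|}\le W/l$.

In all remaining explanations $|\tau|\le l$, and $[M_\tau,d_\tau{\restriction}l]$ is the diagram of a rearrangement of $\bar b$. Since $l\ge2K_j$, Lemma 3.2 shows that $M_\tau$ agrees with $M$ on $\varphi_j$.

So the wrong truth value has conditional probability at most $2/l\le2/m$. Averaging over $\pi$ finishes the proof. ⊣

COROLLARY 3.3. *A reversible prior learns only symmetric sentences, and there is an exchangeable prior that learns all of them.*

PROOF. If a reversible prior $P$ learns $\varphi$, then so does the reversible learner that outputs 1 when $P(\varphi\mid\sigma)>1/2$. Apply Theorems 2.4 and 3.1. ⊣

Since exchangeable priors are reversible, this proves the first two rows of Theorem 1.3. A Markov prior gains something because it can single out the first element it sees. The next result shows that it gains nothing else, whatever its order.

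THEOREM 3.4. *A Markov prior of order $k\ge1$ learns only sentences that are symmetric with a parameter. There is a Markov prior of order 1, and hence of every order $k\ge1$, that learns all of them.*

PROOF. Let $P$ be a Markov prior of order $k$ that learns $\varphi$, and let $\Phi(\sigma)=1$ exactly when $P(\varphi\mid\sigma)>1/2$. Write $a^k$ for $k$ copies of $a$. A chain of order $k$ gives the same probability to the sequences
$$a^k\,\bar x\,a^k\,\bar y\,a^k\qquad\text{and}\qquad a^k\,\bar y\,a^k\,\bar x\,a^k .$$
Interchanging the two segments is a bijection between the realizations of their diagrams. Summing over these and integrating over the mixture, we see that $\Phi$ has the same value on both diagrams.

Let $(M,a)\models\varphi$ and $(N,b)\models\neg\varphi$ be countable models of $T$ in the language $\mathcal L\cup\{c\}$. Choose locking sequences $a^k\bar a$ in $M$ and $b^k\bar b$ in $N$. With $\bar x,\bar y$ of the lengths of $\bar a,\bar b$, let $\theta(\bar x,\bar y)$ say that $\Phi$ has value 1 on the diagram of $c^k\bar xc^k\bar yc^k$. Then $(M,a)\models\theta^+$ and $(N,b)\models\theta^-$, so Lemma 2.3 applies.

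For the second claim, apply Theorem 3.1 in $\mathcal L\cup\{c\}$ to obtain a prior $P'$. Let $P$ pick a model as $P'$ does, list the interpretation of $c$ first, and then sample as $P'$ does. This is a Markov prior of order 1, it is positive on SEQ, and
$$P(\varphi\mid[M,a\bar b])=P'(\varphi\mid[(M,a),\bar b]).$$
Along any enumeration of $M$ that starts with $a$, the substructures $\langle\bar b\rangle$ of $(M,a)$ exhaust $M$. So for $\varphi$ symmetric with a parameter, the right-hand side converges to the truth value of $\varphi$. ⊣

Inductive logic is often formulated without identity. Environments are then simply the models of $T$ with universe $\omega$, and exchangeable priors are the measures on these models that are invariant under permutations of $\omega$. The characterization holds in this setting too.

PROPOSITION 3.5. *Let $T$ be a consistent theory in a finite relational language without identity. Then an exchangeable prior learns only symmetric sentences, and there is one that learns all of them.*

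PROOF. The implications (i)⇒(iv)⇒(v) of Theorem 2.4, Lemma 3.2, and the definition of $P$ do not use identity. In the proof of Theorem 3.1 we used it to see that $\bar b$ settles $\varphi_1,\dots,\varphi_j$ and that $l$ is large. We supply new arguments for these two points.

Call two elements of a structure *twins* if they satisfy the same atomic formulas with parameters from that structure. Entries of $\bar a$ in one block of $\pi$ are twins in $\langle\bar a\rangle$. Let $B\subseteq M$ be a finite set of witnesses settling $\varphi_1,\dots,\varphi_j$. Take a finite $A\supseteq B$ such that elements of $B$ that are twins in $A$ are twins in $M$. Form $\bar b$ by choosing one entry from each block, from $B$ whenever possible. If $\bar a$ contains $A$, every element of $B$ is then a twin in $M$ of an entry of $\bar b$. So $\bar b$ settles $\varphi_1,\dots,\varphi_j$, and the bound $2/l$ holds as before whenever $l\ge2K_j$.

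It remains to show that, for fixed $l$, the conditional probability that $\pi$ has $l$ blocks tends to 0 as $n\to\infty$. By (4), the explanations for such a $\pi$ have total weight at most $l!\,2^lp^{\mathrm{id}}$. Start from $\iota=\mathrm{id}$ and reassign a nonempty proper subset of the largest block to the index $l$. With $\tau=[M,\bar bb_0]$, these choices give explanations with $l+1$ blocks, of total weight at least
$$w_{l+1}\,p^{\mathrm{id}}\big((1+p_l/p_0)^{n/l}-2\big).$$
Different $\pi$ give different index sequences, since $\pi$ is recovered by merging the indices $0$ and $l$. The ratio of this weight to $l!\,2^lp^{\mathrm{id}}$ tends to infinity with $n$, uniformly in $\pi$, which proves the claim. ⊣

Stephan and Terwijn [21] showed that the universal learners for Gold's model occur exactly in the degrees $\ge\mathbf 0''$. We return to languages with identity and give the corresponding result for priors. To compute $P$ means to compute the reals $P(\varphi\wedge\sigma)$ uniformly in $\varphi$ and $\sigma$.

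PROPOSITION 3.6. *A Turing degree computes a prior as in Theorem 3.1 for every computably axiomatizable $T$ if and only if it is $\ge\mathbf 0'$. If $T$ is decidable, the prior can be taken computable.*

PROOF. Use the set of consequences of $T$ as an oracle. With it we can list the $\varphi_j,\alpha_j,\beta_j$, decide SEQ, and compute $r$. Henkin's construction supplies the models in Lemma 3.2 together with their elementary diagrams, and $(M_\tau,d_\tau)$ is known at stage $2|\tau|$. The weights in (3) can be chosen computable from the oracle, with effective bounds on their tails. So the oracle computes $P$.

Conversely, let $T$ be the theory of infinite graphs that have no cycle of length $n+3$ for any $n$ in the halting set $K$. The diagram of the cycle of length $n+3$ has positive probability exactly when $n\notin K$. So the complement of $K$ is c.e. in any degree that computes $P$. ⊣

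## §4. A second universal prior.

The usual learner for a $\Delta_2$-sentence trusts the oldest witness that has not yet been refuted, so it relies on where the data begin. A stationary prior must treat the data as a window on a process with no distinguished beginning. We show that this nevertheless costs nothing, which together with Theorem 1.2 gives the last row of Theorem 1.3.

THEOREM 4.1. *There is a stationary prior that learns every learnable sentence.*

For a diagram $\sigma$, let $\sigma^\circ$ be the result of deleting every entry that repeats an earlier one. Since the models of $T$ are infinite, this operation takes environments for $M$ to environments for $M$.

In this section $\varphi_1,\varphi_2,\dots$ lists all learnable sentences, and $\Phi_i$ learns $\varphi_i$. For $\sigma\in\mathrm{SEQ}$ without repetitions, choose $N_\sigma\in\mathrm{mod}(T)$ that realizes $\sigma$ and gives $\varphi_1,\dots,\varphi_j$ the truth values $\Phi_1(\sigma),\dots,\Phi_j(\sigma)$, with $j\le|\sigma|$ as large as possible. For arbitrary $\sigma$ put $N_\sigma=N_{\sigma^\circ}$. On an environment for $M$ the first $i$ learners are eventually all correct, and then $M$ itself is a candidate with $j=i$. Hence:

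(5) If $e$ is an environment for $M$, then for each $i$ the models $N_{e\restriction n}$ and $M$ agree on $\varphi_i$ for almost all $n$.

For $t\ge1$ and $\sigma\in\mathrm{SEQ}$ we define a stationary prior $R_{t,\sigma}$ that enumerates $N_\sigma$. Let $\bar a=a_0\dots a_{n-1}$ realize $\sigma$ in $N_\sigma$. Using (5), apply Lemma 2.2 successively for each nonempty final segment $\bar u$ of $\bar a$. This gives a sequence $\bar c=c_1\dots c_k$ with $c_1=a_{n-1}$ such that:

(6) If $\rho=[N_\sigma,\bar u\bar c\bar z]$, with $\bar u$ a nonempty final segment of $\bar a$ and $\bar z$ arbitrary, then $N_\rho$ and $N_\sigma$ agree on $\varphi_1,\dots,\varphi_t$.

Let $b_0,b_1,\dots$ enumerate $N_\sigma$, and form the blocks
$$B_i=a_0^t\;\bar a\;c_1^t\cdots c_k^t\;b_i^t,$$
which all have the same length $\ell$. We arrange them in a Toeplitz sequence, cf. [12]. Let $z$ be a Haar random 2-adic integer and $\nu$ the 2-adic valuation. Concatenate $B_{\nu(z)},B_{\nu(z+1)},\dots$, and delete the first $j$ entries, where $j<\ell$ is uniform and independent of $z$. The block $B_i$ occurs among any $2^{i+1}$ consecutive blocks, so the result enumerates $N_\sigma$. Let $R_{t,\sigma}$ be the prior it induces.

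Deleting one more entry replaces $(z,j)$ by $(z,j+1)$, or by $(z+1,0)$ if $j=\ell-1$. This map preserves the distribution of $(z,j)$, so $R_{t,\sigma}$ is stationary. Note also that $R_{t,\sigma}(\sigma)>0$.

LEMMA 4.2. *Let $e$ be an environment for $M\in\mathrm{mod}(T)$. If $M$ and $N_\sigma$ disagree on a learnable sentence, then $R_{t,\sigma}(e{\restriction}n)=0$ for almost all $n$.*

PROOF. Suppose $R_{t,\sigma}(e{\restriction}n)>0$ for all $n$. By Theorem 1.2 it suffices to show that every $\Sigma_2$-sentence true in $N_\sigma$ is true in $M$. Fix a witness for such a sentence in $N_\sigma$. There is a number $g$ such that, almost surely, all elements of the witness occur among the first $g$ entries. So for each $n\ge g$, some tuple of positions below $g$ witnesses the sentence in the finite structure described by $e{\restriction}n$. One tuple works for infinitely many $n$, and it is a witness in $M$. ⊣

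Thus each incorrect $R_{t,\sigma}$ is eventually refuted. The difficulty is that there are infinitely many of them, and that they may account for the data by a window that starts in the middle of $\bar a$. We will outweigh such accounts by induction along a suitable well-founded order.

Fix $t$, and let $\rho{\restriction}t=\rho$ when $|\rho|<t$. Call a sequence or diagram *flat* if its first $t$ entries take at most two values. Say that $\sigma$ is *safe for* $\rho$ if at least one of the following holds:

(a) $\rho$ is flat,

(b) $N_\sigma$ and $N_\rho$ agree on $\varphi_1,\dots,\varphi_t$,

(c) $(\rho{\restriction}t)^\circ\sqsubseteq\sigma^\circ\sqsubseteq\rho^\circ$.

The *height* of $\sigma$ is the least $f$ such that every final segment of $\sigma$ starting at a position $\ge f$ is flat. Put $\sigma'\prec\sigma$ if $\sigma'$ has smaller height than $\sigma$, or has the same height and is shorter. This order is well-founded.

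LEMMA 4.3. *There are only finitely many $\rho$ with $R_{t,\sigma}(\rho)>0$ for which $\sigma$ is not safe. For each of them there is $\sigma'\prec\sigma$ with $R_{t,\sigma'}(\rho)>0$.*

PROOF. Such a $\rho$ is the diagram of a segment $\bar w$ of a concatenation of blocks. Consider the block in which $\bar w$ starts.

If $\bar w$ starts after $\bar a$, its first $t$ entries meet at most two of the constant runs, and (a) holds. So $\bar w$ starts in $a_0^t\bar a$. If it reaches the end of $c_k^t$, then after deleting repetitions it coincides with a sequence $\bar u\bar c\bar z$ as in (6), and (b) holds. So $\bar w$ is a segment of $a_0^t\bar ac_1^t\cdots c_k^t$. This proves the first claim. For the second there are two cases.

Suppose $\bar w$ starts in $a_0^t$ or at the first entry of $\bar a$. If it contains all of $\bar a$, then $\sigma^\circ\sqsubseteq\rho^\circ$. Moreover its first $t$ entries lie in $a_0^t\bar ac_1^t$, and $c_1=a_{n-1}$, so (c) holds. Therefore $\bar w$ ends earlier. As it is not flat, $\bar w=a_0^j\bar u$ for some $j\le t$ and some nonempty proper initial segment $\bar u$ of $\bar a$. Let $\sigma'$ be the diagram of $\bar u$. It is shorter than $\sigma$ and its height is no greater, so $\sigma'\prec\sigma$. Each block of $R_{t,\sigma'}$ contains a realization of $\sigma'$ preceded by $t$ copies of its first entry, so $R_{t,\sigma'}(\rho)>0$.

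Suppose instead that $\bar w$ starts at position $s\ge1$ of $\bar a$. Let $f$ be the height of $\bar a$. The sequence $\bar ac_1^t\cdots c_k^t$ also has height $f$: any $t$ consecutive entries that start inside $\bar a$ acquire no new value, because $c_1=a_{n-1}$, and any that start later take at most two values. Since $\bar w$ is not flat, $s<f$, and the height of $\bar w$ is at most $f-s$. So we can take $\sigma'=\rho$. ⊣

LEMMA 4.4. *For all $t$ and $\sigma$ there is a finite mixture $\mu=\sum_\tau\lambda_\tau R_{t,\tau}$ with $\lambda_\sigma>0$ such that, for every $\rho$ with $\mu(\rho)>0$,*
$$\sum_{\tau\text{ not safe for }\rho}\lambda_\tau R_{t,\tau}(\rho)<\frac{\mu(\rho)}{t}. \tag{7}$$

PROOF. Property (7) is preserved under sums and positive multiples, so we may normalize at the end. We use induction along $\prec$. Let $V$ be the finite set of diagrams $\rho$ from Lemma 4.3. For each $\rho\in V$ take the corresponding $\sigma'\prec\sigma$ and the mixture that the induction hypothesis gives for it. Let $\mu'$ be the sum of these mixtures, with $\mu'=0$ if $V$ is empty. Then $\mu'$ satisfies (7) and is positive on $V$.

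Put $\mu=\mu'+\delta R_{t,\sigma}$ with $\delta>0$. For $\rho\notin V$ the new term adds nothing to the left side of (7), so (7) holds. For the finitely many $\rho\in V$ the strict inequality holds for $\mu'$, and it persists if $\delta$ is small enough. ⊣

PROOF OF THEOREM 4.1. List SEQ as $\sigma_1,\sigma_2,\dots$. Let $\mu_t$ be the mixture that Lemma 4.4 gives for $t$ and $\sigma_t$, and put
$$P=\sum_{t\ge1}2^{-t}\mu_t .$$
This prior is stationary and positive on SEQ.

Fix an environment $e$ for $M\in\mathrm{mod}(T)$, a sentence $\varphi_i$, and $\varepsilon>0$. Call a model *correct* if it agrees with $M$ on $\varphi_i$. By (5) there is $t_0\ge\max(i,1/\varepsilon)$ such that $e{\restriction}t_0$ has at least three distinct entries and $N_{e\restriction n}$ is correct for all $n\ge t_0$.

Let $t,n\ge t_0$ and $\rho=e{\restriction}n$. We claim that $N_\tau$ is correct whenever $\tau$ is safe for $\rho$ with respect to $t$. Case (a) cannot occur, by the choice of $t_0$. In case (b), $N_\tau$ agrees on $\varphi_i$ with the correct model $N_\rho$. In case (c), $\tau^\circ=(e{\restriction}n')^\circ$ for some $n'$ with $t_0\le n'\le n$, so $N_\tau=N_{e\restriction n'}$ is correct. By (7), the incorrect models therefore contribute at most $\varepsilon\mu_t(\rho)$ to $\mu_t(\rho)$.

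The mixtures $\mu_t$ with $t<t_0$ have only finitely many components in all. By Lemma 4.2, for large $n$ each of these components whose model is incorrect gives $e{\restriction}n$ probability 0.

Summing over $t$, we find that for large $n$ the wrong truth value of $\varphi_i$ has probability at most $\varepsilon$ given $e{\restriction}n$. ⊣

Both constructions use the fact that environments may repeat elements. If repetitions are forbidden, an exchangeable prior still yields a set-driven learner, so it still learns only symmetric sentences. But there may then be no exchangeable prior at all. In Example 2.5, every variable would have the same probability of naming the least element. Ackerman, Freer, and Patel [1] determined which countable structures carry such a measure. We do not know the exact form of Theorem 1.3 for this variant.
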